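# Four-Variable Rules and the Matroid of a Gaussian Independence Model

Claude

*Autonomous unpublished manuscript*

A Gaussian vector with a singular variance matrix carries two combinatorial structures: its conditional independencies, which form its *independence model*, and the matroid of linear relations among its variables. P. Šimeček [1] classified the independence models of four Gaussian variables, singular or not. His proofs repeatedly deduce from a list of independencies that two variables are proportional. This suggests a question. How much of the linear algebra is written in the independencies, and can it be read off a few variables at a time?

Later work has concentrated on regular distributions. Their three-variable rules define the *gaussoids* of R. Lněnička and F. Matúš [2]. No finite list of rules is complete [3, 4], but T. Boege [5] proved that the gaussoid rules imply every valid rule with two antecedents, in analogy with M. Studený's theorem for discrete variables [6]. Matroids were encoded as independence models by Matúš [7]. X. Chen [8] axiomatized that encoding and showed that it has infinitely many forbidden minors and yields gaussoids only in trivial cases.

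Three results are proved here, each for any finite number of variables.

1. If all minors of a model over at most four variables are Gaussian, then the model has an underlying matroid, even when it is not Gaussian itself. Three rules are responsible for this, and every matroid occurs. For a connected model the matroid is unique, except that the free matroid may be indistinguishable from a single circuit (Theorem 1, Lemma 6).
2. Replacing intersection in the gaussoid axioms by two of these rules gives a system that implies every rule with at most two elementary antecedents valid for all Gaussian vectors. This extends Boege's theorem to singular distributions (Theorem 2).
3. Minors of bounded size cannot resolve the exception in the first result. Every regular Gaussian model extends, by four variables, to a Gaussian model that has only singular Gaussian representations, although all its proper minors have regular ones (Theorem 3).

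The last result strengthens the non-axiomatizability of regular Gaussian models: it persists among models already known to be Gaussian. Its form follows the theorem of Mayhew, Newman and Whittle [9] that every real-representable matroid is a minor of an excluded minor for real representability.

## 1 Preliminaries

Let $N$ be a finite set. Juxtaposition denotes disjoint union. An **independence model** $I$ over $N$ is a set of triples $\langle xy|Z\rangle=\langle yx|Z\rangle$ with $xyZ\subseteq N$. We write $xy|Z$ for $\langle xy|Z\rangle\in I$. The notation $A\perp B|Z$ means that $ab|Z$ for all $a\in A$ and $b\in B$.

**Marginalizing out** $z$ keeps the triples that do not involve $z$. **Conditioning on** $z$ gives the model $\{\langle xy|Z\rangle;\ xy|zZ\}$ over $N\setminus z$. Models obtained by sequences of these operations are **minors** of $I$.

Centred Gaussian variables are treated as vectors of a Euclidean space, with covariance $x\cdot y$. The component of $x$ orthogonal to the span of $Z$ is denoted by $\operatorname{res}(x|Z)$. A model is **generally representable** if it consists exactly of the conditional independencies of a Gaussian vector. It is **regularly representable** if the variance matrix $\Sigma$ can be taken regular.

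**Lemma 1.** *In the model of a Gaussian vector, $xy|Z$ holds if and only if $\operatorname{res}(x|Z)\cdot y=0$. If $\Sigma_{Z,Z}$ is regular, this is equivalent to $\det\Sigma_{xZ,yZ}=0$. Both kinds of representability pass to minors.*

*Proof.* See [1], Lemmas 1–3. □

In the following rules, small letters are distinct elements outside an arbitrary set $Z$.

- **(G)** $ux|Z\ \Rightarrow\ (uy|Z\Leftrightarrow uy|xZ)$.
- **(W)** $xy|Z\ \wedge\ xy|uZ\ \Rightarrow\ ux|Z\ \vee\ uy|Z$.
- **(X)** $ux|yZ\ \wedge\ uy|xZ\ \Rightarrow\ ux|Z$.

Rule (G) combines the semigraphoid and composition axioms, (W) is weak transitivity, and (X) is intersection. A model satisfying all three is a **gaussoid**. Rules (G) and (W) hold for all Gaussian vectors, and (X) holds for regular ones (cf. [1], Example 1).

A failure of (X) is called a **tie** $[u;xy|Z]$. Thus $ux|yZ$ and $uy|xZ$ hold, but $ux|Z$ does not. Under (G), $uy|Z$ fails too, so the notion is symmetric in $x$ and $y$. The set $xyZ$ is the **carrier** of the tie. We write $x\sim_Z y$ if $[u;xy|Z]$ is a tie for some $u$. Such patterns are known in causal discovery as information equivalences [10].

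The **components** of $I$ are those of the graph joining $x$ and $y$ whenever $xy|\emptyset$ fails. A model with one component is **connected**. The next lemma collects standard facts.

**Lemma 2.** *Let $I$ satisfy (G).*

*i) If $u\perp B|Z$ and $y\notin uBZ$, then $uy|Z\Leftrightarrow uy|BZ$. Consequently, $u\perp B|Z$ implies $uy|B'Z$ whenever $yB'\subseteq B$.*

*ii) Let $x$ lie in a component $N_1$. If $y\notin N_1$, then $xy|Z$ for all $Z$. If $y\in N_1$, then $xy|Z\Leftrightarrow xy|Z\cap N_1$.*

*iii) Let $D$ contain no carrier, and let $u\notin D$ and $A\subseteq D$. If $ux|D\setminus x$ for all $x\in A$, then $u\perp A|D\setminus A$.*

*Proof.* **i)** Move the elements of $B$ into the condition one at a time by (G).

**ii)** For $y\notin N_1$ we have $y\perp N_1|\emptyset$. Hence $x\perp N\setminus N_1|Z\cap N_1$ by i). Apply i) again.

**iii)** Use induction on $|A|$, the case $|A|\le1$ being trivial. Put $Z=D\setminus A$. For distinct $x,y\in A$, the induction hypothesis for $A\setminus y$ and $A\setminus x$ gives $ux|yZ$ and $uy|xZ$. These do not form a tie, so $ux|Z$. □

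## 2 The Matroid of an Independence Model

Let $M$ be a matroid on $N$ with closure operator $\operatorname{cl}$ (cf. [11]). Write $x\parallel_Z y$ if $x,y\notin\operatorname{cl}(Z)$ and $x\in\operatorname{cl}(yZ)$. This relation is symmetric by the exchange property. We say that $M$ **supports** $I$ if the following hold.

- **(M1)** If $x\in\operatorname{cl}(Z)$, then $xy|Z$.
- **(M2)** If $x\parallel_Z y$, then $xy|Z$ fails.
- **(M3)** If $x\sim_Z y$, then $x\parallel_Z y$.

**Lemma 3.** *The model of a Gaussian vector is supported by the linear matroid of its variables.*

*Proof.* Replace all vectors by their residuals given $Z$. Then (M1) and (M2) are immediate. For a tie $[u;xy|Z]$, the projection of $u$ on the span of $x$ and $y$ is nonzero, and it is a multiple both of $x$ and of $y$. This gives (M3). □

Consider three rules, each concerning a minor over four variables $u,v,x,y$.

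- **(T1)** If $[u;xy|Z]$ is a tie, then $xv|yZ$.
- **(T2)** If $[u;xy|vZ]$ is a tie, then $uv|xyZ$ or $xv|yZ$.
- **(T3)** If $[u;xy|vZ]$ is a tie and $xv|yZ$, then $yv|xZ$.

The first two are versions of Lemma 5 of [1] that do not mention proportionality. The third is a common reason for the three exclusions in Lemma 6 vi)–viii) of [1].

A nonempty set $C\subsetneq N$ is **sealed** if $x\perp N\setminus C\,|\,C\setminus x$ for every $x\in C$.

**Lemma 4.** *Let $I$ satisfy (G).*

*i) If $x\sim_{vZ}y$, $xv|yZ$ and $yv|xZ$, then $x\sim_Z y$.*

*ii) If (T1) and (T2) hold and $Z$ is inclusion-minimal with $x\sim_Z y$, then $xyZ$ is sealed.*

*iii) If $I$ is connected, then every sealed set contains a carrier.*

*Proof.* **i)** Let $[u;xy|vZ]$ be a tie. Rule (G) gives $xu|yZ$ and $yu|xZ$. If neither $[u;xy|Z]$ nor $[v;xy|Z]$ were a tie, then $xu|Z$ and $xv|Z$ would hold. This would give $xu|vZ$, a contradiction.

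**ii)** Let $[u;xy|Z]$ be a tie and put $C=xyZ$, so that $u\notin C$. The required statements for $x$ and $y$ follow from the tie and (T1).

Let $v\in Z$ and $W=Z\setminus v$. If $uv|xyW$ failed, then (T2), applied to both orders of $x,y$, would give $xv|yW$ and $yv|xW$. By i), this contradicts minimality. So $uv|xyW$ holds.

Suppose that both $uv|yW$ and $uv|xW$ hold. Then (G) gives $ux|yW$ and $uy|xW$, and minimality gives $ux|W$. Two more uses of (G) yield $uv|W$ and then $ux|vW$, contradicting the tie. Hence $[u;vx|yW]$ or $[u;vy|xW]$ is a tie. By (T1), $v\perp N\setminus C|C\setminus v$.

**iii)** If a sealed set $C$ contained no carrier, Lemma 2 iii) with $A=D=C$ would give $u\perp C|\emptyset$ for every $u\notin C$. □

In a connected model satisfying (G), (T1) and (T2), every carrier thus contains a sealed set, and conversely. The minimal carriers are therefore the minimal sealed sets. We call them the **circuits of $I$**.

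**Lemma 5.** *Let $I$ be connected and satisfy (G) and (T1)–(T3). If $C$ is a circuit of $I$, then $xv|C\setminus xv$ fails for all distinct $x,v\in C$.*

*Proof.* If $C=xv$, there is a tie $[u;xv|\emptyset]$. Then $xv|\emptyset$ and $xu|v$ would give $xu|\emptyset$, which is false.

Let $|C|\ge3$. Join $p,q\in C$ by an edge if $p\sim_{C\setminus pq}q$. There is at least one edge. We claim that for every edge $pq$, each $r\in C\setminus pq$ is joined to $p$ or to $q$.

Put $W=C\setminus pqr$ and let $[u;pq|rW]$ be a tie. Since $C$ is sealed, $ur|pqW$ holds. If $r$ is joined to neither $p$ nor $q$, then $up|qW$ and $uq|pW$. The set $pqW$ is not a carrier, so $u\perp pq|W$. Lemma 2 i) now gives $ur|W$ and then $up|rW$. This contradicts the tie and proves the claim.

It follows that some edge has exactly one end in $\{x,v\}$. Indeed, if $xv$ is an edge, apply the claim to it and any third element. If an edge avoids both $x$ and $v$, apply the claim to it and $x$.

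By symmetry we may assume $x\sim_{vW}y$, where now $C=xyvW$. If $xv|yW$ held, then (T3) and Lemma 4 i) would give $x\sim_W y$. This contradicts the minimality of $C$. □

The following theorem is the main result.

**Theorem 1.** *Let $I$ satisfy (G).*

*i) Some matroid supports $I$ if and only if $I$ satisfies (T1)–(T3).*

*ii) If $I$ is connected and $M$ supports it, then the circuits of $M$ other than $N$ are exactly the minimal sealed sets. In particular, $M$ is unique if $I$ has a tie. If $I$ has no tie, then $M$ is free or has $N$ as its only circuit.*

*Proof.* **i)** Suppose that $M$ supports $I$. Rule (T1) follows from (M3) and (M1).

For a tie $[u;xy|vZ]$ we have $x\in\operatorname{cl}(yvZ)\setminus\operatorname{cl}(vZ)$. If $x\in\operatorname{cl}(yZ)$, then $y\in\operatorname{cl}(xZ)$ by exchange, so both $xv|yZ$ and $yv|xZ$ hold. Otherwise $x\parallel_{yZ}v$, so $uv|xyZ$ holds by (M1) and $xv|yZ$ fails by (M2). In both cases (T2) and (T3) are satisfied.

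Conversely, assume (T1)–(T3). By Lemma 2 ii), a direct sum of matroids supporting the components supports $I$. So let $I$ be connected.

*Circuit elimination.* Let $C_1\ne C_2$ be circuits of $I$ and $e\in C_1\cap C_2$. Suppose that $D=(C_1\cup C_2)\setminus e$ contains no circuit, and hence no carrier. Since $C_2$ is sealed, Lemma 2 i) gives $ex|D\setminus x$ for all $x\in C_1\setminus C_2$. The same holds for $x\in C_2\setminus C_1$ since $C_1$ is sealed. By Lemma 2 iii),
$$e\perp C_1\triangle C_2\ \big|\ (C_1\cap C_2)\setminus e .$$
Thus $ex|C_1\setminus ex$ for any $x\in C_1\setminus C_2$, contradicting Lemma 5. The circuits of $I$ are therefore the circuits of a matroid $M$.

*(M1).* If $x\in\operatorname{cl}(Z)\setminus Z$, there is a circuit $C$ with $x\in C\subseteq xZ$. It is sealed, so $xy|Z$ by Lemma 2 i). The same lemma now shows that, for $p,q\notin Z$,
$$B\subseteq Z\subseteq\operatorname{cl}(B)\quad\Longrightarrow\quad(pq|Z\Leftrightarrow pq|B).\tag{1}$$

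*(M3).* Let $[u;xy|Z]$ be a tie and $B$ a basis of $Z$. By (M1), $x,y\notin\operatorname{cl}(Z)$. By (1), $[u;xy|B]$ is a tie, so $xyB$ contains a circuit. Hence $x\parallel_Z y$.

*(M2).* Let $x\parallel_Z y$ and let $B$ be a basis of $Z$. There is a circuit $xyW$ with $W\subseteq B$. Suppose $xy|Z$, so that $xy|B$ by (1). The set $D=yB$ is independent and contains no carrier. By (M1), $xv|D\setminus v$ for all $v\in B\setminus W$. Lemma 2 iii), with $u=x$ and $A=D\setminus W$, gives $xy|W$. This contradicts Lemma 5.

**ii)** By (M1), every circuit of $M$ other than $N$ is sealed. By Lemma 4 iii) and (M3), every sealed set is dependent. This proves the first assertion. The carrier of a tie is a dependent proper subset of $N$, and its existence prevents $N$ from being a circuit. If there is no tie, there is no sealed set. □

Call a model **locally Gaussian** if all its minors over at most four variables are generally representable.

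**Corollary 1.** *Every locally Gaussian model is supported by a matroid, and its marginal on each independent set of that matroid is a gaussoid.*

*For a Gaussian vector, the model determines the linear matroid of each component containing a tie. Every other component is regular or satisfies, up to scaling, exactly one linear relation, which involves all its variables.*

*Proof.* Gaussian models satisfy (T1)–(T3) by Lemma 3 and Theorem 1. Each instance of (G), (W) and (T1)–(T3) concerns a minor over at most four variables, so locally Gaussian models satisfy these rules too. Apply Theorem 1, noting that an independent set contains no carrier. The second part is Theorem 1 ii) applied to each component. □

*Example 1.* None of the three rules can be omitted. The models
$$\{\langle12|3\rangle,\langle13|2\rangle\},\qquad\{\langle12|34\rangle,\langle13|24\rangle\},$$
$$\{\langle12|4\rangle,\langle13|4\rangle,\langle23|4\rangle,\langle12|34\rangle,\langle13|24\rangle,\langle23|14\rangle,\langle34|12\rangle\}$$
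over $\{1,2,3,4\}$ have generally representable proper minors. Among (T1)–(T3), they violate only (T1), only (T2) and only (T3), respectively, at the ties $[1;23|\emptyset]$, $[1;23|4]$ and $[3;14|2]$. Hence minors over three variables would not suffice in Corollary 1.

## 3 General Gaussian Representations

For a matroid $M$, let
$$I(M)=\{\langle xy|Z\rangle;\ x\in\operatorname{cl}(Z)\text{ or }y\in\operatorname{cl}(Z)\}.$$
This differs from the encoding in [7, 8]. For instance, the free matroid gives the empty model here and the full model there.

**Lemma 6.** *For every matroid $M$, the model $I(M)$ is locally Gaussian and is supported by $M$. It is generally representable if and only if $M$ is representable over $\mathbb R$.*

*Proof.* Conditions (M1) and (M2) hold by definition. For a tie $[u;xy|Z]$, none of $u,x,y$ lies in $\operatorname{cl}(Z)$. If $x\parallel_Z y$ failed, then $u$ would lie in both $\operatorname{cl}(xZ)$ and $\operatorname{cl}(yZ)$. Exchange would give $\operatorname{cl}(xZ)=\operatorname{cl}(uZ)=\operatorname{cl}(yZ)$, a contradiction. So (M3) holds.

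Let $M$ be represented by real vectors. For $x,y\notin\operatorname{cl}(Z)$, the number $\operatorname{res}(x|Z)\cdot y$ is a rational function of the inner product. It is not identically zero, because $x$ and $y$ are nonzero modulo the span of $Z$, and the induced inner product on the quotient can be prescribed freely. A generic inner product therefore represents $I(M)$.

The minors of $I(M)$ are the models $I(M')$ for minors $M'$ of $M$. All matroids on at most four elements are real-representable, so $I(M)$ is always locally Gaussian.

Finally, let $I(M)$ be generally representable. We may delete the loops of $M$, after which $I(M)$ is connected. By Lemma 3 and Theorem 1 ii), $M$ is the linear matroid of the representation, or is free, or is a single circuit. In each case it is real-representable. □

We use the following result of Boege ([5], Theorem 3.3): *over any finite set, every inclusion-minimal gaussoid containing a given set of at most two triples is regularly representable.*

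**Theorem 2.** *Let $I$ satisfy (G), (W), (T1) and (T2), and let $s,t\in I$, possibly equal. There is a generally representable model $I'$ with $\{s,t\}\subseteq I'\subseteq I$.*

*Consequently, a rule $s\wedge t\Rightarrow c_1\vee\dots\vee c_m$ on triples holds for all Gaussian vectors if and only if it follows from (G), (W), (T1) and (T2).*

*Proof.* Suppose first that $s=\langle ux|yZ\rangle$ and $t=\langle uy|xZ\rangle$ form a tie of $I$. Choose $Z'\subseteq Z$ minimal with $x\sim_{Z'}y$. By Lemma 4 ii), $C=xyZ'$ is sealed. Let $M$ be the matroid on $N$ whose only circuit is $C$. Then $s,t\in I(M)$, and $I(M)\subseteq I$ by Lemma 2 i). By Lemma 6, $I(M)$ is generally representable.

Otherwise, by Boege's theorem, it suffices to find a gaussoid between $\{s,t\}$ and $I$. Call the six triples $\langle pq|Z\rangle$, $\langle pq|rZ\rangle$, with $Z$ and the set $\{p,q,r\}$ fixed, a *cell*. Each gaussoid rule is stated within one cell and has two distinct antecedents. Two distinct triples lie in at most one common cell. So $\{s,t\}$ is itself a gaussoid unless $s\ne t$ lie in a common cell $Q$.

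In that case $I\cap Q$ is a gaussoid, provided $Q$ contains no tie. If it contained a tie $[u;xy|Z]$, then $ux|Z$ and $uy|Z$ would fail, and by (G) so would $xy|Z$. Any two triples of $I\cap Q$ would then form a tie, contrary to the assumption on $s,t$.

For the last assertion, a valid rule has one of its consequents in $I'$, and hence in $I$. Conversely, the four listed rules hold for all Gaussian vectors. □

## 4 Regular Gaussian Representations

By Corollary 1, a Gaussian representation of a connected gaussoid over $n$ variables has rank $n$ or $n-1$. For $n\le4$, every generally representable gaussoid is regularly representable, by the classification in [1]. We show that this fails for every $n\ge5$.

**Lemma 7.** *A regular Gaussian vector over $abcdR$ that satisfies*
$$ad\perp R|\emptyset,\qquad bc|\emptyset,\qquad a\perp R|bc,\qquad db|ac,\qquad dc|bR,\qquad ab|d\tag{2}$$
*also satisfies $ab|\emptyset$.*

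*Proof.* Suppose $a\cdot b\neq0$. Let $V$ be the span of $abcR$, and put
$$a^*=\operatorname{res}(a|bc),\qquad p=\operatorname{res}(c|bR),\qquad q=\operatorname{res}(b|ac).$$
These vectors are nonzero, and $a^*$ is orthogonal to $b$, $c$ and $R$.

Since $b\cdot c=0$, the vector $q$ lies in the span of $a^*$ and $b$. Both are orthogonal to $p$, so $p\cdot q=0$. Moreover, $q$ is not a multiple of $b$, because $q\cdot a=0$. Hence $q$ lies outside the span of $bcR$, and $R,p,q$ span a hyperplane of $V$.

The nonzero vector $a_0=\operatorname{res}(a|p)\in V$ is orthogonal to this hyperplane. So is $d$, by (2). Thus $d=\lambda a_0+d'$ with $d'$ orthogonal to $V$. We have $a\cdot d=\lambda|a_0|^2$ and $b\cdot d=\lambda\,(a\cdot b)$. The statement $ab|d$ becomes
$$(a\cdot b)\left(\lambda^2|a_0|^2+|d'|^2\right)=(a\cdot b)\,\lambda^2|a_0|^2 .$$
Hence $d'=0$, contradicting regularity. □

*Example 2.* In $\mathbb R^4$ take
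$$a=(2,2,1,0),\quad b=(1,0,0,0),\quad c=(0,1,0,0),\quad d=(2,1,1,-1),\quad g=(1,-1,0,1).$$
Their variance matrix is
$$\begin{pmatrix}9&2&2&7&0\\2&1&0&2&1\\2&0&1&1&-1\\7&2&1&7&0\\0&1&-1&0&3\end{pmatrix},$$
and their only linear relation is $a+b-2c-d=g$. By Lemma 3 the model has no tie, so it is a gaussoid.

With $R=\{g\}$ we have $a^*=(0,0,1,0)$, while $p$ and $q$ are multiples of $(0,1,0,1)$ and $(1,0,-2,0)$. All statements in (2) hold, but $a\cdot b=2$. This five-variable model has no regular representation.

**Theorem 3.** *Let $J$ be a regularly representable model over a nonempty set $R$. There is a generally representable gaussoid $I$ over $abcdR$ such that*

*i) $J$ is the marginal of $I$ on $R$;*

*ii) $I$ is not regularly representable;*

*iii) every proper minor of $I$ is regularly representable.*

*Proof.* Identify $R$ with a basis of a Euclidean space $E$ that represents $J$. Choose $g\in E$ with $|g|^2=3$, and let $F$ be a three-dimensional space orthogonal to $E$. Place the configuration of Example 2 in $\mathbb Rg\oplus F$, with this $g$ as its fifth vector. Let $I$ be the model of $abcdR$. Then i) holds. The statements (2) still hold and $a\cdot b=2$, so ii) follows from Lemma 7.

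*Conditioning on a part of $R$.* For $Y\subseteq R$ put $g_Y=\operatorname{res}(g|Y)$ and $\tau=\tau_Y=|g_Y|^2$. The vectors $a$, $d$, $b-g/3$ and $c+g/3$ lie in $F$. Hence the variance matrix of $a,b,c,d,g$ given $Y$ is
$$\begin{pmatrix}9&2&2&7&0\\2&\frac{6+\tau}9&\frac{3-\tau}9&2&\frac\tau3\\2&\frac{3-\tau}9&\frac{6+\tau}9&1&-\frac\tau3\\7&2&1&7&0\\0&\frac\tau3&-\frac\tau3&0&\tau\end{pmatrix}.\tag{3}$$

Suppose $\tau>0$. For $r\in R\setminus Y$ put $\kappa_r=(r\cdot g_Y)/\tau$. Then $\operatorname{res}(r|Y)-\kappa_rg_Y$ is orthogonal to $Y$, $g_Y$ and $F$. For $K\subseteq abcd$, $x\in abcd\setminus K$ and distinct $r,s\in R\setminus Y$, it follows that
$$\operatorname{cov}(r,x|KY)=\kappa_r\operatorname{cov}(g,x|KY),\tag{4}$$
$$\operatorname{cov}(r,s|KY)=\operatorname{cov}(r,s|Y)-\kappa_r\kappa_s\bigl(\tau-\operatorname{var}(g|KY)\bigr).\tag{5}$$

*The choice of $g$.* We require the following for all $Y\subseteq R$:

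- (a) $r\cdot g_Y\ne0$ for all $r\in R\setminus Y$;
- (b) $\tau_Y\notin\{3,\frac37\}$ if $Y\neq\emptyset$;
- (c) the covariance (5) is nonzero whenever $K$ contains $b$ or $c$.

For $|R|=1$ these conditions are automatic. For $|R|\ge2$, conditions (a) and (b) hold for almost every $g$ on the sphere $|g|^2=3$.

The same is true of (c). The last factor in (5) depends only on $K$ and $\tau$, and it is positive because $b\cdot g_Y=-c\cdot g_Y=\tau/3$. For fixed $\tau>0$, the vector $g_Y$ ranges over a sphere of dimension at least one. On that sphere the polynomial $\kappa_r\kappa_s$ takes both zero and nonzero values, so it takes any prescribed value only on a null set. Fubini's theorem gives the claim.

Fix such a $g$. By (a), $\tau_Y>0$ for $Y\ne R$, so all coordinates of $g$ in the basis $R$ are nonzero. The only linear relation among $abcdR$ therefore involves every variable. All proper subvectors are regular, and $I$ is a gaussoid by Lemma 3. It remains to represent regularly the minors obtained by conditioning on one variable.

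*Two properties of $I$.* We claim:

- (α) No triple of $I$ has a condition containing $\{a,b\}$ or $\{c,d\}$.
- (β) If $xy|aZ$ holds and $Z$ meets $R$, then $xy|Z$ holds.

Write a condition as $KY$ with $K\subseteq abcd$ and $Y\subseteq R$. If $|K|\ge3$, there is no triple $\langle rs|KY\rangle$ in $I$, by (c). There is no triple $\langle rx|KY\rangle$ either, by (4): here $\tau>0$, and the residuals of $g$ and $x$ given $KY$ are nonzero and proportional.

The other relevant sets are $K=a,ab,ac,ad,cd$. Their partial covariances are computed from (3) in the Appendix. By (4) and (a)–(c), the rows $ab$ and $cd$ yield no triples, which proves (α). If $Y\ne\emptyset$, the rows $a$, $ac$ and $ad$ allow only triples of the forms
$$\langle dr|aY\rangle,\qquad\langle rs|aY\rangle,\qquad\langle rs|adY\rangle .$$
Since $a$ and $d$ are orthogonal to $E$, these remain valid when $a$ is removed from the condition. This proves (β).

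*Adding noise.* Add independent Gaussian noise of variance $\varepsilon>0$ to one variable $w$. The new vector is regular. Put $\Delta(xy|Z)=\det\Sigma_{xZ,yZ}$. This determinant is unchanged if $w\notin Z$, and otherwise it becomes
$$\Delta(xy|Z)+\varepsilon\,\Delta(xy|Z\setminus w).$$
By Lemma 1, no new triple appears for small $\varepsilon$. A triple $\langle xy|Z\rangle$ is lost only if $w\in Z$ and $xy|Z\setminus w$ fails.

For $z=a,b,c,d$ take $w=b,a,d,c$, respectively, and for $z\in R$ take $w=a$. By (α) and (β), no triple with $z$ in its condition is lost. Conditioning the new regular vector on $z$ therefore represents the model $I$ conditioned on $z$. This proves iii). □

**Corollary 2.** *No finite set of forbidden minors characterizes the regularly representable models among the generally representable ones.*

*Proof.* A forbidden minor cannot be regularly representable. So every model from Theorem 3 would itself have to be forbidden, and such models exist over any number $n\geq5$ of variables. □

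## 5 Conclusion and Open Problems

Minors over four variables are enough to produce a matroid. For a connected Gaussian vector, the model identifies every linearly dependent proper subset. Whether the model also forces the whole vector to be singular cannot be decided from its proper minors.

All models in Theorem 3 violate the single rule of Lemma 7, in which $R$ stands for a set of any size. It remains open whether finitely many rules with such set-valued letters characterize regular representability among generally representable models.

Rule (T3) has three antecedents. By Example 1 and Theorem 2, it does not follow from the valid rules with two. We do not know whether finitely many rules imply all valid rules with three antecedents for general Gaussian vectors.

## Appendix

The table lists the off-diagonal entries of the Schur complement of the block $K$ in the matrix (3). These are the partial covariances given $KY$. Each row has been multiplied by the indicated factor, which is positive for $0\le\tau\le3$.

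| $K$ | Factor | Partial covariances |
|---|---|---|
| $a$ | $9$ | $bc:\ -(1+\tau),\quad bd:\ 4,\quad cd:\ -5,\quad bg:\ 3\tau,\quad cg:\ -3\tau,\quad dg:\ 0$ |
| $ab$ | $9(2+\tau)$ | $cd:\ -(6+\tau),\quad cg:\ -3\tau,\quad dg:\ -12\tau$ |
| $ac$ | $9(2+\tau)$ | $bd:\ 3-\tau,\quad bg:\ 3\tau,\quad dg:\ -15\tau$ |
| $ad$ | $63$ | $bc:\ 3-7\tau,\quad bg:\ 21\tau,\quad cg:\ -21\tau$ |
| $cd$ | $33+7\tau$ | $ab:\ 7\tau-3,\quad ag:\ 21\tau,\quad bg:\ 12\tau$ |

Entries involving $g$ are used only through (4), where $Y\neq R$ and hence $\tau>0$.
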